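# The feasibility index of flexible systems of linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of a flexible system is the intersection of the solutions of all its representative real systems. We determine how many representatives are needed, a number we call the feasibility index. An inconsistent system has index at most 2. For a consistent system we give a criterion for the index to be finite, and in that case a min-max formula whose terms count pivots in Gaussian elimination. This characterizes the feasible systems of Tran and van den Berg. When the errors in the coefficients are correlated, the formula gives only a lower bound, even after recombining the rows. For consistent systems of finite index we determine exactly how weak this bound can be, by proving a theorem of Kruskal–Katona type for spaces of matrices.

## 1. Introduction

A flexible system $\mathcal A|\mathcal B$ is a system of linear inclusions whose data are external numbers, that is, nonstandard real numbers with error terms in the form of convex groups. Its solution $\xi$ consists of the vectors $x$ such that $Px\in\mathcal B$ for every real matrix $P$ representing $\mathcal A$. Tran and van den Berg [14] solve these systems by Gaussian elimination. They call a system *feasible* if a single, suitably chosen system $P|\mathcal B$ already has solution $\xi$.

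We ask how many representative matrices are needed in general, and call this number $s$ the *feasibility index*. It measures how many choices of the errors must be examined to account for all of them.

The Main Theorem determines $s$ for every flexible system. If the system is inconsistent, two representatives always contradict each other, and we say when one is enough. If it is consistent, $s$ may be infinite, and we say when this happens. In the remaining case, let $\delta(I)$ be the least number of real inclusions which the rows in a set $I$ must contribute to a finite description of $\xi$. Each representative matrix contributes $|I|$ such inclusions, so $s\ge\delta(I)/|I|$. We prove that there is no other obstruction, and that $\delta(I)$ can be read from the elimination of [14]. In particular, a consistent system of finite index is feasible if and only if $\delta(I)\le|I|$ for all $I$.

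We then allow the errors of different coefficients to be correlated, as in a symmetric or skew-symmetric matrix. Let $h$ be the largest ratio $\delta(I)/|I|$ obtainable after a row transformation which preserves the errors at the right-hand side. For consistent systems with $n$ unknowns and finite index $s\ge2$, we find the least possible value of $h$. For instance,

$$h\le1\quad\Longrightarrow\quad n\ge\binom{2s-1}{s},$$

and equality is possible for every $s$. The proof rests on a result of ordinary linear algebra, Theorem 7.1. It gives the sharp bound for the contraction of some subspace by a space of matrices, over an infinite field, in which any $k$ members have a common non-zero kernel vector.

To our knowledge, feasibility has been considered only in Section 9 of [14], where a sufficient condition is stated for limited systems of full rank. That condition needs additional hypotheses, see Example 3.3. Replacing uncertain data by a single worst matrix is a classical device in robust linear programming [13]. Chernikov and Mennen [3] proved that a finite non-empty intersection of convex sets in an $n$-dimensional space over a valued field is the intersection of at most $n$ of them. This gives $s\le n$ for consistent systems of finite index, but it does not determine the index or decide its finiteness. We combine the passage to leading terms, familiar from valuation theory, with Rado's theorem on independent transversals [12].

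For $k=1$, Theorem 7.1 is essentially the bound of Atkinson and Lloyd for primitive spaces of matrices [1, 2]; see also [4]. The inequality of Fortin and Reutenauer between commutative and non-commutative rank [7], applied repeatedly, would give a bound of order $2^s$ in the implication above. The exact bound has order $4^s/\sqrt s$. Our proof uses a lemma of Flanders [6] and adapts the double induction in Green's hyperplane restriction theorem [8]. The extremal examples are quotients of the spaces of exterior multiplications which Derksen and Makam [5] used to separate the two ranks.

Section 2 contains the definitions, and Section 3 the Main Theorem with examples. In Section 4 we refine the elimination procedure and treat inconsistent systems. In Section 5 we attach residue spaces to a solution, and in Section 6 we prove the Main Theorem. Section 7 deals with spaces of matrices, and Section 8 with correlated errors.

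## 2. Preliminaries

### 2.1. Neutrices and their residue fields

As in [14], we work in the nonstandard set theory $HST$. The numbers $m,n\ge1$ are standard, "finite" means standard finite, and induction runs over the standard integers. We write $\pounds$ for the limited real numbers and $\oslash$ for the infinitesimals.

A *neutrix* in $\mathbb R^n$ is a convex additive subgroup, or equivalently a $\pounds$-submodule. The neutrices in $\mathbb R$ are totally ordered by inclusion, so a finite sum of them equals its largest term. An *external number* is a set $c+C$, with $c\in\mathbb R$ and $C\subseteq\mathbb R$ a neutrix. It is *neutricial* if it contains $0$, and *zeroless* otherwise. Operations on sets are taken pointwise, and $C:D=\{t\in\mathbb R\mid tD\subseteq C\}$.

For a neutrix $C\subsetneq\mathbb R$ we put

$$O_C=C:C,\qquad \mathfrak m_C=\{0\}\cup\{t\mid tC\subsetneq C\},\qquad \Bbbk_C=O_C/\mathfrak m_C .$$

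The ring $O_C$ contains $\pounds$, so it is a valuation ring of $\mathbb R$. Its maximal ideal is $\mathfrak m_C$, and for $t\ne0$ we have $t\in\mathfrak m_C$ if and only if $1/t\notin O_C$. The field $\Bbbk_C$ has characteristic zero. For example, $\Bbbk_\pounds=\Bbbk_\oslash=\pounds/\oslash$ and $\Bbbk_{\{0\}}=\mathbb R$.

### 2.2. Flexible systems and correlated systems

A *flexible system* $\mathcal A|\mathcal B$ consists of an $m\times n$ matrix $\mathcal A=(a_{ij}+A_{ij})$ of external numbers and a vector $\mathcal B=b+B$ of external numbers $\beta_i=b_i+B_i$. As in [14], we assume $B_i\ne\mathbb R$. We identify $\mathcal A$ with the set of its *representative matrices*, obtained by choosing an element in each entry. The solution is

$$\xi=\bigcap_{P\in\mathcal A}\xi_P,\qquad\text{where }\ \xi_P=\{x\in\mathbb R^n\mid Px\in\mathcal B\}. \tag{1}$$

The system is *consistent* if $\xi\ne\emptyset$. With $a_i=(a_{i1},\dots,a_{in})$, row $i$ holds if and only if $a_ix\in\beta_i$ and $A_{ij}x_j\subseteq B_i$ for all $j$. Hence, as in [14, Theorem 5.1], for every $P\in\mathcal A$

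$$\xi=\{x\in\xi_P\mid x_j\in F_j\text{ for all }j\},\qquad F_j=\min_i\,(B_i:A_{ij}). \tag{2}$$

More generally, we speak of a *correlated system* if $\mathcal B$ is as above and $\mathcal A=P_0+A$, where $P_0$ is a real matrix and $A$ is any neutrix in the space of real $m\times n$ matrices. Its solution is again defined by (1). Flexible systems correspond to the case where $A$ is a product of scalar neutrices.

### 2.3. The feasibility index

**Definition 2.1.** The *(feasibility) index* $s$ of a flexible or correlated system is the least standard integer $s\ge1$ such that $\xi=\xi_{P_1}\cap\dots\cap\xi_{P_s}$ for some $P_1,\dots,P_s\in\mathcal A$. If there is no such integer, we put $s=\infty$.

Thus a flexible system is feasible in the sense of [14] if and only if $s=1$.

**Definition 2.2.** A *test of row $i$* is an inclusion $px\in\beta_i$, where $p$ is row $i$ of some $P\in\mathcal A$. A *description* is a finite family of tests with solution $\xi$. A description exists if and only if $s$ is finite. In that case the *demand* $\delta(I)$ of a set $I\subseteq\{1,\dots,m\}$ is the least number of tests of rows in $I$ occurring in a description.

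**Definition 2.3.** The entry $(i,j)$ of a flexible system is *attained* if there is $e_{ij}\in A_{ij}$ such that $A_{ij}\subseteq e_{ij}O_{B_i}$. We fix such elements. The *attained system* $\Sigma$ consists of the inclusions

$$a_ix\in\beta_i\quad(1\le i\le m),\qquad\quad e_{ij}x_j\in B_i\quad((i,j)\text{ attained}),$$

each of which carries the *label* $i$.

For an attained entry, $e_{ij}x_j\in B_i$ is equivalent to $A_{ij}x_j\subseteq B_i$. So $\Sigma$ is obtained by dropping the constraints coming from the other entries. If $A_{ij}$ is a real multiple of $\pounds$, the entry is attained. If $A_{ij}$ is a non-zero multiple of $\oslash$ and $B_i$ is a non-zero multiple of $\pounds$ or $\oslash$, it is not.

### 2.4. Elimination with marked rows

Consider a finite system of inclusions $p_ax\in c_a+C_a$, with real row vectors $p_a$, in which some rows are *marked*. Let $\|\cdot\|$ be the maximum norm. We use the pivoting rule of [14, Section 5.2], supplemented by a rule for ties.

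Let $p'_a$ be the current coefficient vector of row $a$, initially $p_a$. Among the rows not yet chosen with $p'_a\ne0$, choose one for which $C_a/\|p'_a\|$ is minimal, *unmarked if possible*. This row becomes a *pivot row*. Take one of its coefficients of maximal absolute value, and use it to eliminate the corresponding variable from all rows not yet chosen. Stop when the coefficient vectors of all remaining rows are zero.

## 3. Main Theorem, examples

**Theorem 3.1 (Main Theorem).** *Let $\mathcal A|\mathcal B$ be a flexible system with $m$ rows, $n$ unknowns, solution $\xi$ and index $s$.*

1. *If the system is inconsistent, then for every $P\in\mathcal A$ there is $P'\in\mathcal A$ with $\xi_P\cap\xi_{P'}=\emptyset$. Hence $s\le2$. Moreover, $s=1$ if and only if there is $y\in\mathbb R^m$ such that all entries of $y^T\mathcal A$ are neutricial and $y^T\mathcal B$ is zeroless.*

2. *If the system is consistent, then $s$ is finite if and only if the attained system $\Sigma$ has solution $\xi$.*

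3. *If the system is consistent and $s$ is finite, then*
$$s=\max\left\{1,\ \max_{I\ne\emptyset}\left\lceil\frac{\delta(I)}{|I|}\right\rceil\right\}.$$

4. *Under the assumptions of Part 3, mark the rows of $\Sigma$ with label in $I$ and apply the elimination of Subsection 2.4. Then $\delta(I)$ is the number of marked pivot rows.*

5. *A consistent system is feasible if and only if $\Sigma$ has solution $\xi$ and $\delta(I)\le|I|$ for all $I$. The indices of consistent systems with $n$ unknowns are exactly $1,\dots,n$ and $\infty$.*

**Example 3.2.** Let $\varepsilon>0$ be infinitesimal. The worked example of [14, Section 3] is

$$\begin{aligned}
(-1+\varepsilon\oslash)x_1+x_2+(-0.2+\varepsilon^2\pounds)x_3&\subseteq2+\varepsilon\pounds\\
(1+\varepsilon^2\pounds)x_1-x_2+(0.1+\varepsilon^2\oslash)x_3&\subseteq1+\varepsilon\oslash\\
(1+\oslash)x_1-x_2+(0.15+\varepsilon\oslash)x_3&\subseteq-0.5+\oslash .
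\end{aligned}$$

It is solved by $(4,0,-30)^T$, and it forces $x_1\in\pounds$. The attained entries impose only $x_3\in\pounds/\varepsilon$ and $x_1\in\oslash/\varepsilon$. With $\omega=\varepsilon^{-1/2}$, the vector $(4+\omega,\omega,-30)^T$ solves $\Sigma$ but does not belong to $\xi$. Hence $s=\infty$.

Now replace $\varepsilon\oslash$ in the first coefficient by $\varepsilon\pounds$. The solution does not change, but $\Sigma$ acquires the row $\varepsilon x_1\in\varepsilon\pounds$, and now has solution $\xi$. No ties occur in the elimination, and the pivot rows have labels $2,1,1$. So $\delta(I)/|I|$ is maximal for $I=\{1\}$, and $s=2$.

**Example 3.3.** The system $(1+\oslash)x_1+(1+\oslash)x_2\subseteq1+\oslash$ satisfies the hypotheses of the last theorem of [14, Section 9]. Nevertheless it is not feasible, for $\xi\subseteq\pounds^2$, while every $\xi_P$ contains a line. By Part 2 its index is infinite.

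**Example 3.4.** The inclusion $(1+\varepsilon\pounds)x_1+(1+\varepsilon\pounds)x_2\subseteq1+\varepsilon\pounds$ has index $2$. The system consisting of two copies of it is feasible. A suitable representative has rows $(1,1)$ and $(1,1+\varepsilon)$, whereas the matrix obtained by deleting the neutrices is not suitable.

## 4. Properties of the elimination

### 4.1. Pivot rows

**Lemma 4.1.** *In the elimination of Subsection 2.4, the original coefficient vectors $p_l$ of the pivot rows are linearly independent. Every $p_a$ is a combination $\sum_lt_{al}p_l$ of them such that:*

1. *$t_{al}C_l\subseteq C_a$ for all $l$;*
2. *if $l$ is marked and $a$ is unmarked, then $t_{al}=0$ or $t_{al}C_l\subsetneq C_a$.*

*In particular, the homogeneous system $p_ax\in C_a$ is equivalent to its subsystem of pivot rows.*

*Proof.* Call $t\in\mathbb R$ *admissible from $l$ to $a$* if it satisfies the two conditions stated for $t_{al}$. For fixed $l$ and $a$ these numbers form an additive group, since neutrices are totally ordered. The number $1$ is admissible from $a$ to $a$.

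If $t$ is admissible from $l$ to $b$, and $t'$ from $b$ to $a$, then $tt'$ is admissible from $l$ to $a$. Indeed, $tt'C_l\subseteq t'C_b\subseteq C_a$. If $tt'\neq0$, $l$ is marked and $a$ is unmarked, then the first inclusion is strict when $b$ is unmarked, and the second is strict when $b$ is marked.

When row $l$ is chosen, $p'_a$ is replaced by $p'_a-tp'_l$, where $|t|\le\|p'_a\|/\|p'_l\|$. By the pivoting rule, $t$ is admissible from $l$ to $a$. By induction, at every stage $p_a-p'_a$ is a combination with admissible coefficients of the original vectors of the earlier pivot rows. At the end $p'_a=0$ for the rows which were not chosen, and this gives the required combinations. The final vectors of the pivot rows are in echelon form, up to the order of the columns. They are therefore independent, and so are the original ones. ∎

### 4.2. On inconsistency

**Lemma 4.2.** *A finite system $p_ax\in c_a+C_a$ is inconsistent if and only if there are real numbers $y_a$ such that $\sum y_ap_a=0$ and $\sum y_a(c_a+C_a)$ is zeroless.*

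*Proof.* The condition is clearly sufficient. Assume that the system is inconsistent. By Lemma 4.1 there is $x$ with $p_lx=c_l$ for all pivot rows $l$. This vector violates some other row $a$, so $\sum_lt_{al}c_l\notin c_a+C_a$. Take $y_a=1$, $y_l=-t_{al}$ for the pivot rows, and zero elsewhere. Since $t_{al}C_l\subseteq C_a$, the resulting external number is $c_a-\sum_lt_{al}c_l+C_a$, which is zeroless. ∎

**Proposition 4.3.** *Let $\mathcal A|\mathcal B$ be an inconsistent flexible system and $P\in\mathcal A$. Then $\xi_P\cap\xi_{P'}=\emptyset$ for some $P'\in\mathcal A$.*

*Proof.* We apply Lemma 4.2 to the system in (2). We obtain $y\in\mathbb R^m$ and a row vector $z$ such that

$$y^TP+z=0,\qquad c:=y^Tb\notin\sum_iy_iB_i+\sum_jz_jF_j .$$

For each $j$ with $z_j\ne0$ we have $c/z_j\notin F_j$. So we may choose a row $i(j)$ and an element $e_j\in A_{i(j)j}$ with $e_jc/z_j\notin B_{i(j)}$. Let $J$ be the set of chosen rows. For $i\in J$ put

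$$\tau_i=\min\{|e_j/z_j|\mid i(j)=i\}.$$

Then $\tau_i>0$ and $c\notin B_i/\tau_i$.

Define a matrix $\Delta$ by $\Delta_{ij}=\tau_iz_j$ if $z_j\ne0$ and $i=i(j)$, and $\Delta_{ij}=0$ otherwise. Since $|\Delta_{i(j)j}|\le|e_j|$, the matrix $P'=P+\Delta$ belongs to $\mathcal A$. Suppose $x\in\xi_P\cap\xi_{P'}$. Then $(\Delta x)_i\in B_i$ for all $i$, hence

$$0=y^TPx+zx=y^TPx+\sum_{i\in J}\frac{(\Delta x)_i}{\tau_i}\ \in\ c+\sum_iy_iB_i+\sum_{i\in J}\frac{B_i}{\tau_i}.$$

None of the neutrices on the right contains $c$, so their sum does not contain $c$. This is a contradiction. ∎

## 5. Residue spaces of the solution

In this section $\mathcal A|\mathcal B$ is a consistent system of finite index, flexible or correlated. We make two reductions.

First, fix $x_0\in\xi$ and put $N=\xi-x_0$. An inclusion $px\in c+C$ which holds at $x_0$ is equivalent to $p(x-x_0)\in C$. So a family of such inclusions has solution $\xi$ if and only if the corresponding homogeneous family has solution $N$.

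Second, multiplying a row by a non-zero real number does not affect the sets $\xi_P$, the demands, the attained entries or the choice of pivot rows. So we may assume that

$$B_i=tB_{i'}\ \text{ with } t\ne0\quad\Longrightarrow\quad B_i=B_{i'}. \tag{3}$$

Let $\mathcal T=\{B_1,\dots,B_m\}$, and for $C\in\mathcal T$ let $I_C=\{i\mid B_i=C\}$.

Applying Lemma 4.1 to a description, we obtain a presentation

$$N=\{x\mid q_lx\in C_l,\ 1\le l\le r\},\qquad q_1,\dots,q_r\text{ independent},\quad C_l\in\mathcal T. \tag{4}$$

**Definition 5.1.** For $C\in\mathcal T$ consider the sets of real row vectors

$$D_C=\{p\mid pN\subseteq C\},\qquad D_C^-=\{0\}\cup\{p\mid pN\subsetneq C\}.$$

These are $O_C$-modules, and $\mathfrak m_CD_C\subseteq D_C^-$. The *residue space* is the $\Bbbk_C$-vector space $E_C=D_C/D_C^-$. Classes in $E_C$ and in $\Bbbk_C$ are denoted by a bar.

**Lemma 5.2.** *For every presentation (4), the classes $\bar q_l$ with $C_l=C$ form a basis of $E_C$. Every $p\in D_C$ has the form $p=\sum_lt_lq_l$ with $t_lC_l\subseteq C$ for all $l$, and then $\bar p=\sum_{C_l=C}\bar t_l\bar q_l$.*

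*Proof.* If $p$ is not in the span of the $q_l$, then $pN=\mathbb R$, so $p\notin D_C$. If $p=\sum t_lq_l$, then $pN=\sum t_lC_l$. Hence $p\in D_C$ if and only if $t_lC_l\subseteq C$ for all $l$. Also, $p\in D_C^-$ if and only if

$$t_l=0\quad\text{or}\quad t_lC_l\subsetneq C \tag{5}$$

for all $l$. Let $p\in D_C$. If $C_l\ne C$, condition (5) holds automatically by (3). If $C_l=C$, it means that $t_l\in\mathfrak m_C$. So the surjective $O_C$-linear map $p\mapsto(\bar t_l)_{C_l=C}$ has kernel $D_C^-$. ∎

**Proposition 5.3.** *Consider a finite family of inclusions $px\in C$, each with $C\in\mathcal T$ and $p\in D_C$. Its solution is $N$ if and only if, for every $C\in\mathcal T$, the classes $\bar p$ of the inclusions with right-hand side $C$ span $E_C$.*

*Proof.* If the solution is $N$, the pivot rows of the family form a presentation (4) by Lemma 4.1, and Lemma 5.2 applies.

Conversely, assume that the classes span, and fix a presentation (4). By Lemma 5.2 we may select from the family inclusions $p_ax\in C_a$, $1\le a\le r$, whose classes form bases of the spaces $E_C$. Write $p_a=\sum_lt_{al}q_l$. For each $C$, the matrix $(\bar t_{al})_{C_a=C_l=C}$ is invertible over $\Bbbk_C$.

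Suppose that $x\notin N$ satisfies the selected inclusions, and put $z_l=q_lx$. Among the indices with $z_l\ne0$, choose $l_0$ such that $J=C_{l_0}/z_{l_0}$ is minimal. Since $z_l\notin C_l$ for some $l$, we have $1\notin J$. Put $C=C_{l_0}$. As $J$ is an $O_C$-module not containing $1$, it is contained in $\mathfrak m_C$.

Put $w_l=z_l/z_{l_0}$. By minimality, $w_lC\subseteq C_l$ for all $l$. In particular $w_l\in O_C$ when $C_l=C$. Let $a$ be such that $C_a=C$. For all $l$,

$$t_{al}w_lC\subseteq t_{al}C_l\subseteq C .$$

If $C_l\ne C$, then by (3) either $t_{al}=0$ or the last inclusion is strict, so $t_{al}w_l\in\mathfrak m_C$. Moreover,

$$\sum_lt_{al}w_l=\frac{p_ax}{z_{l_0}}\in J\subseteq\mathfrak m_C .$$

Therefore $\sum_{C_l=C}\bar t_{al}\bar w_l=0$ for all $a$ with $C_a=C$. Since $\bar w_{l_0}=1$, this contradicts invertibility. So the solution of the family is contained in $N$. The reverse inclusion holds by the definition of $D_C$. ∎

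For $i\in I_C$, let $Z_i\subseteq E_C$ be the set of classes of the coefficient vectors of the tests of row $i$. For a set of rows $I$, let $\delta_C(I)$ be the codimension in $E_C$ of the span of $\bigcup_{i\in I_C\setminus I}Z_i$.

**Corollary 5.4.** *We have $\delta_C(\emptyset)=0$ for all $C\in\mathcal T$, and $\delta(I)=\sum_{C\in\mathcal T}\delta_C(I)\le n$ for all $I$.*

*Proof.* The first statement follows from Proposition 5.3, because a description exists. By the same proposition, every description contains at least $\delta_C(I)$ tests of rows in $I\cap I_C$.

Conversely, for each $C$ take finitely many tests of rows in $I_C\setminus I$ whose classes span a subspace of codimension $\delta_C(I)$. Since $\delta_C(\emptyset)=0$, we can complete them to a spanning set by $\delta_C(I)$ tests of rows in $I\cap I_C$. Together these tests form a description. Finally, $\sum_C\dim E_C=r\le n$. ∎

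**Lemma 5.5.** *If the system is flexible, then $Z_i$ has the same span as the classes of the rows of $\Sigma$ with label $i$.*

*Proof.* Let $C=B_i$, and let $u_j$ be the $j$-th unit row vector. The tests of row $i$ have coefficient vectors $a_i+\sum_je_ju_j$, with $e_j\in A_{ij}$. So the span of $Z_i$ is generated by $\bar a_i$ and the classes of the vectors $eu_j\in D_C$, with $e\in A_{ij}$.

If $(i,j)$ is attained, then $e\in e_{ij}O_C$, so $\overline{eu_j}$ is a multiple of $\overline{e_{ij}u_j}$. If $(i,j)$ is not attained, there is $e'\in A_{ij}$ outside $eO_C$. Then $e/e'\in\mathfrak m_C$, so $eu_j=(e/e')\,e'u_j$ has class zero. ∎

## 6. Proof of the Main Theorem

We use the defect form of Rado's theorem [11, 12]. *Let $Y_1,\dots,Y_q$ be non-empty subsets of a finite-dimensional vector space $E$. One can choose $y_a\in Y_a$ such that $y_1,\dots,y_q$ span $E$ if and only if, for every $J\subseteq\{1,\dots,q\}$, the span of $\bigcup_{a\notin J}Y_a$ has codimension at most $|J|$.* The sets $Y_a$ need not be finite, since each may be replaced by a finite subset with the same span.

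*Proof of Theorem 3.1.*

**1.** The first assertion is Proposition 4.3. By Lemma 4.2, some $\xi_P$ is empty if and only if there are $P\in\mathcal A$ and $y$ such that $y^TP=0$ and $y^T\mathcal B$ is zeroless. The columns of $P$ are chosen independently. So for given $y$ there is $P\in\mathcal A$ with $y^TP=0$ if and only if every entry of $y^T\mathcal A$ contains $0$.

**2.** The system $\Sigma$ is equivalent to the finite family of tests $a_ix\in\beta_i$ and $(a_i+e_{ij}u_j)x\in\beta_i$. So if $\Sigma$ has solution $\xi$, the index is finite.

Conversely, let the index be finite, so that Section 5 applies. The rows of $\Sigma$ hold on $\xi$. By Corollary 5.4 and Lemma 5.5 their classes span every $E_C$. By Proposition 5.3, $\Sigma$ has solution $\xi$.

**3.** Let $k\ge1$. The rows of a representative matrix are chosen independently, so choosing $k$ representative matrices amounts to choosing $k$ tests of each row. By Proposition 5.3, $s\le k$ if and only if every $E_C$ can be spanned by taking $k$ elements from each $Z_i$ with $i\in I_C$.

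We apply Rado's theorem to the family consisting of $k$ copies of each of these $Z_i$. Given a set $J$ of copies, let $I$ be the set of those $i$ for which all $k$ copies belong to $J$. The codimension in Rado's condition is $\delta_C(I)$, and for given $I$ the least possible value of $|J|$ is $k|I|$. Hence

$$s\le k\iff\delta_C(I)\le k|I|\quad\text{for all }C\in\mathcal T\text{ and }I\subseteq I_C .$$

Since $\delta_C(I)=\delta_C(I\cap I_C)$, Corollary 5.4 shows that this is equivalent to $\delta(I)\le k|I|$ for all $I$. The formula follows.

**4.** By Part 2 and Lemma 4.1, the pivot rows of $\Sigma$ give a presentation (4). By Lemma 5.2 their classes form bases of the spaces $E_C$. Consider an unmarked row of $\Sigma$ with neutrix $C$. By Lemma 4.1(2), its coefficients at the marked pivot rows with neutrix $C$ belong to $\mathfrak m_C$. So its class lies in the span of the classes of the unmarked pivot rows.

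By Lemma 5.5, the classes of the unmarked pivot rows with neutrix $C$ therefore form a basis of the span of $\bigcup_{i\in I_C\setminus I}Z_i$. Thus $\delta_C(I)$ is the number of marked pivot rows with neutrix $C$. It remains to sum over $C$.

**5.** The criterion follows from Parts 2 and 3. A finite index is at most $n$, because $\delta(I)\le n$. For $1\le k\le n$, the single inclusion $\pounds x_1+\dots+\pounds x_k\subseteq\pounds$ has index $k$, by Parts 2–4. The inclusion $\oslash x_1\subseteq\oslash$ has infinite index, by Part 2. ∎

## 7. Common kernels in spaces of matrices

The results of this section belong to ordinary linear algebra. They will replace Rado's theorem when the rows cannot be chosen independently.

Let $k\ge1$. We order the $k$-subsets of $\{1,2,\dots\}$ colexicographically: $S$ precedes $S'$ if the largest element of their symmetric difference lies in $S'$. Let $\mathcal F_k(u)$ consist of the first $u$ sets. Let $\mathcal G_k(u)$ be the family of $(k+1)$-sets all of whose $k$-subsets belong to $\mathcal F_k(u)$, and put

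$$f_k(u)=|\mathcal G_k(u)|.$$

This is the function occurring in the Kruskal–Katona theorem [9, 10]. Explicitly, if $u=\binom{n_k}{k}+\dots+\binom{n_t}{t}$ with $n_k>\dots>n_t\ge t\ge1$, then $f_k(u)=\binom{n_k}{k+1}+\dots+\binom{n_t}{t+1}$.

For a space $M$ of linear maps and a subspace $U$ of their domain, we write $MU=\sum_{X\in M}XU$.

**Theorem 7.1.** *Let $V,W$ be finite-dimensional vector spaces over an infinite field, and let $M$ be a linear space of linear maps $V\to W$. Assume that any $k$ members of $M$ have a common non-zero kernel vector. Then there is a subspace $U\ne0$ of $V$ such that*

$$\dim MU\le f_k(\dim U).$$

Proposition 7.5 will show that the resulting bound on $\dim MU/\dim U$ is sharp.

### 7.1. Symmetric families of subspaces

Let $g_k(u)$ be the number of members of $\mathcal F_k(u)$ which avoid the element $1$. The functions $f_k$ and $g_k$ are non-decreasing. For $u\ge1$ we have $g_k(u)<u$ and $g_1(u)=u-1$.

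**Lemma 7.2.**

1. *$f_k(u)=g_k(u)+f_k(g_k(u))$.*
2. *Let $k\ge2$ and $0\le c\le u$. If $c-g_k(c)\le g_{k-1}(u-c)$, then $c\le g_k(u)$.*

*Proof.* 1. The last $k$-subset of a $(k+1)$-set $T$ is $T\setminus\{\min T\}$. So the members of $\mathcal G_k(u)$ containing $1$ correspond to the $g_k(u)$ members of $\mathcal F_k(u)$ avoiding $1$. The latter form an initial segment of the $k$-subsets of $\{2,3,\dots\}$. Hence exactly $f_k(g_k(u))$ members of $\mathcal G_k(u)$ avoid $1$.

2. Let $\mathcal X$ consist of the first $u-c$ of the $k$-sets containing $1$, and $\mathcal Y$ of the first $c$ of the $k$-sets avoiding $1$. Exactly $g_{k-1}(u-c)$ members of $\mathcal X$ avoid $2$, and exactly $c-g_k(c)$ members of $\mathcal Y$ contain $2$.

Suppose $c>g_k(u)$. Let $S$ be the first $k$-set which contains $1$ and is not in $\mathcal X$. Since $u-c<u-g_k(u)$, we have $S\in\mathcal F_k(u)$. So at most $g_k(u)<c$ sets avoiding $1$ precede $S$. Therefore $\mathcal Y$ contains all of these, and also the first set $S'$ after $S$ which avoids $1$.

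The set $S'$ contains $2$. Otherwise its immediate predecessor, obtained by lowering its least element by one, would also avoid $1$ and come after $S$. Furthermore, every set $\{1\}\cup T\in\mathcal X$ with $1,2\notin T$ is immediately followed by $\{2\}\cup T$, which precedes $S$ and so belongs to $\mathcal Y$. Together with $S'$, these sets show that $c-g_k(c)>g_{k-1}(u-c)$, a contradiction. ∎

Let $(K_S)$ be a family of subspaces of a finite-dimensional vector space, indexed by the $k$-subsets of $\{1,2,\dots\}$. We call it *symmetric* if

$$\dim\sum_{S\in\mathcal S}K_S=\dim\sum_{S\in\mathcal S}K_{\pi(S)}$$

for every collection $\mathcal S$ of $k$-sets and every permutation $\pi$ which moves only finitely many indices. We write $L_a=\sum_{S\ni a}K_S$.

**Lemma 7.3.** *If $(K_S)$ is symmetric and $u=\dim\sum_SK_S$, then $u-\dim L_1\le g_k(u)$.*

*Proof.* We use induction on $k$, and for fixed $k$ on $u$. The case $u=0$ is trivial, so let $u>0$ and put $c=u-\dim L_1$. All $L_a$ have the same dimension, which is positive. So $c<u$, and this settles the case $k=1$.

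Let $k\ge2$ and $L_{12}=\sum_{S\supseteq\{1,2\}}K_S$. The family $(K_{\{1\}\cup T})$, indexed by the $(k-1)$-subsets $T$ of $\{2,3,\dots\}$, is symmetric and has sum $L_1$. By induction on $k$,

$$u-c-\dim L_{12}\le g_{k-1}(u-c).$$

The family $((K_S+L_1)/L_1)$, indexed by the $k$-subsets of $\{2,3,\dots\}$, is also symmetric, and its sum has dimension $c<u$. By induction on $u$, and because $L_{12}\subseteq L_1\cap L_2$,

$$c-g_k(c)\le\dim\big((L_1+L_2)/L_1\big)\le u-c-\dim L_{12}.$$

Combining the two inequalities and applying Lemma 7.2(2), we find $c\le g_k(u)$. ∎

### 7.2. Generic kernels

Let $M_1,\dots,M_d:V\to W$ be linear maps between finite-dimensional spaces over a field $\Bbbk$, and let $M$ be their span. Take indeterminates $t_{al}$, with $a\ge1$ and $1\le l\le d$, and let $\Omega=\Bbbk(t_{al})$. Put

$$X_a=\sum_lt_{al}M_l,\qquad K_S=\bigcap_{a\in S}\ker X_a\subseteq V\otimes\Omega\quad(|S|=k).$$

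A permutation $\pi$ of the indices $a$ induces an automorphism of $\Omega$, and hence a semilinear bijection of $V\otimes\Omega$ which maps $K_S$ onto $K_{\pi(S)}$. So $(K_S)$ is symmetric. We say that $M_1,\dots,M_d$ are *$k$-degenerate* if $\sum_SK_S=V\otimes\Omega$.

**Proposition 7.4.** *If $M_1,\dots,M_d$ are $k$-degenerate, then $\dim MV\le f_k(\dim V)$.*

*Proof.* We use induction on $u=\dim V$, for all fields simultaneously. The case $u=0$ is trivial. Let $u>0$. We may assume $W=MV$. Since $L_1\subseteq\ker X_1$, Lemma 7.3 gives

$$r:=\operatorname{rank}X_1\le g_k(u)<u .$$

We regard $X_1$ as a map over $\Bbbk'=\Bbbk(t_{11},\dots,t_{1d})$. If $X_1v=0$, differentiation with respect to $t_{1l}$ gives $M_lv=-X_1\,\partial v/\partial t_{1l}$. So $M_l$ maps $\ker X_1$ into $\operatorname{im}X_1$; this is Flanders' lemma. Hence the $M_l$ induce maps

$$M'_l:\ V'=(V\otimes\Bbbk')/\ker X_1\ \longrightarrow\ W'=(W\otimes\Bbbk')/\operatorname{im}X_1 ,$$

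whose images span $W'$. Note that $\dim V'=r$.

Finitely many $K_S$ span $V\otimes\Omega$. By symmetry, the $K_S$ with $1\notin S$ therefore span it as well. The image of such a $K_S$ in $V'\otimes_{\Bbbk'}\Omega$ is annihilated by $\sum_lt_{al}M'_l$ for all $a\in S$. The $t_{al}$ with $a\ge2$ are independent indeterminates over $\Bbbk'$, so $M'_1,\dots,M'_d$ are $k$-degenerate over $\Bbbk'$. By induction and Lemma 7.2(1),

$$\dim W=r+\dim W'\le r+f_k(r)\le g_k(u)+f_k(g_k(u))=f_k(u).\qquad∎$$

*Proof of Theorem 7.1.* Let $M_1,\dots,M_d$ span $M$, and fix bases of $V$ and $W$. Consider the matrix obtained by placing $X_1,\dots,X_k$ one below the other. By assumption its minors of order $\dim V$ vanish for all values of the $t_{al}$ in the field $\Bbbk$. As $\Bbbk$ is infinite, they vanish identically. So $K_{\{1,\dots,k\}}\ne0$.

The non-zero space $\sum_SK_S$ is invariant under the permutations of the indices. Hence the entries of its reduced row-echelon basis are fixed by these permutations. A rational function with this property is constant, because the finitely many indices occurring in it can be moved to a disjoint set. Thus $\sum_SK_S=U\otimes\Omega$ for a subspace $U\ne0$ of $V$. The restrictions of the $M_l$ to $U$ are $k$-degenerate, and Proposition 7.4 applies. ∎

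### 7.3. Extremal spaces

Put

$$\rho_k(n)=\max_{1\le u\le n}\frac{f_k(u)}{u}.$$

The first $k$-set avoiding $1$ has position $k+1$. So $\rho_k(n)>0$ if and only if $n\ge k+1$.

**Proposition 7.5.** *Let $n\ge k+1$, and let $u\le n$ be such that $f_k(u)/u=\rho_k(n)$. There are matrices $M_1,\dots,M_d$ of size $f_k(u)\times u$, with $d\ge k+1$ and entries $0,\pm1$, whose span $M$ has the following properties over every field.*

1. *Any $k$ members of $M$ have a common non-zero kernel vector.*
2. *$\dim MU\ge\rho_k(n)\dim U$ for every subspace $U$.*
3. *Every unit row vector occurs, up to sign, as a row of one of $M_1,\dots,M_{k+1}$.*

*Proof.* Let $d$ be the largest integer occurring in $\mathcal F_k(u)$. Since $u\ge k+1$, we have $d\ge k+1$. Let $(e_S)$ be the usual basis of the exterior algebra of $\Bbbk^d$. Let $V$ be the quotient of $\bigwedge^k\Bbbk^d$ by the $e_S$ with $S\notin\mathcal F_k(u)$, and $W$ the quotient of $\bigwedge^{k+1}\Bbbk^d$ by the $e_T$ with $T\notin\mathcal G_k(u)$.

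A $(k+1)$-set which contains a $k$-set outside $\mathcal F_k(u)$ lies outside $\mathcal G_k(u)$. So exterior multiplication by $e_l$ induces a map $M_l:V\to W$. We take its matrix in the remaining basis vectors. Clearly $MV=W$.

Put $t_a=\sum_lt_{al}e_l$. The image of $t_{a_1}\wedge\dots\wedge t_{a_k}$ belongs to $K_{\{a_1,\dots,a_k\}}$. These products span $\bigwedge^k\Omega^d$, because $t_1,\dots,t_d$ is a basis of $\Omega^d$. So the $M_l$ are $k$-degenerate. By symmetry $K_{\{1,\dots,k\}}\ne0$. Part 1 follows, since rank does not increase under specialization.

For any subspace $U$, the induced maps $V/U\to W/MU$ are again $k$-degenerate. By Proposition 7.4,

$$f_k(u)-\dim MU\le f_k(u-\dim U)\le\rho_k(n)\,(u-\dim U).$$

As $f_k(u)=\rho_k(n)u$, this proves Part 2.

Let $S\in\mathcal F_k(u)$. By Part 2 we have $Me_S\ne0$, so $S\cup\{j\}\in\mathcal G_k(u)$ for some $j\notin S$. Let $l$ be the least positive integer outside $S$. Then $l\le j$ and $l\le k+1$. Replacing $j$ by $l$ does not move a $k$-set later in the order, so $S\cup\{l\}\in\mathcal G_k(u)$. The row of $M_l$ with this index is, up to sign, the unit vector with index $S$. This proves Part 3. ∎

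## 8. On correlated errors

Let $\mathcal A|\mathcal B$ be a consistent correlated system of finite index $s$. The inequalities $s\ge\delta(I)/|I|$ remain valid, but an obstruction may now be hidden in a combination of rows. We therefore allow all row transformations which preserve the neutrices at the right-hand side.

Let $G$ be an invertible real $m\times m$ matrix with $GB=B$, where $B=B_1\times\dots\times B_m$. The correlated system $G\mathcal A|G\mathcal B$ has the same family of sets $\xi_P$, hence the same index. We denote its demands by $\delta^G(I)$.

**Definition 8.1.** The *demand ratio* of the system is

$$h=\max_{G,\ I\ne\emptyset}\frac{\delta^G(I)}{|I|}.$$

Only finitely many values occur, so the maximum exists. Clearly $h\le s$. For flexible systems the Main Theorem gives $s=\max\{1,\lceil h\rceil\}$. The next theorem gives the exact bounds in the correlated case.

**Theorem 8.2.** *Consider a consistent correlated system with $n$ unknowns, finite index $s\ge2$ and demand ratio $h$. Then $s\le n$ and*

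$$\frac1{\rho_{s-1}(n)}\le h\le s .$$

*For all standard $n\ge s\ge2$, each of the two bounds is attained by such a system.*

Multiplying rows by non-zero real numbers merely conjugates the matrices $G$, and does not change $h$. So we may assume (3) and use the notation of Section 5. Fix a basis of each $E_C$, and let $r_C=\dim E_C$. For $P\in\mathcal A$, let $\bar P_C$ be the $|I_C|\times r_C$ matrix over $\Bbbk_C$ formed by the classes of the rows of $P$ with index in $I_C$. Let $M_C$ be the linear span of all these matrices.

**Lemma 8.3.** *Let $k\ge1$. Then $s\le k$ if and only if, for every $C\in\mathcal T$, some $k$ members of $M_C$ have no common non-zero kernel vector.*

*Proof.* By Proposition 5.3, $\xi=\xi_{P_1}\cap\dots\cap\xi_{P_k}$ if and only if, for every $C$, the matrices $(\bar P_1)_C,\dots,(\bar P_k)_C$ have no common non-zero kernel vector. This proves necessity.

For sufficiency, choose $Q_1,\dots,Q_d\in\mathcal A$ whose residue matrices span $M_C$ for every $C$. For each $C$ with $r_C>0$, place the $k$ matrices $\sum_lt_{al}(\bar Q_l)_C$, $1\le a\le k$, one below the other. By assumption some minor $\varphi_C$ of order $r_C$ is a non-zero polynomial in the $t_{al}$, of degree $r_C$.

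The field $\Bbbk_C$ has characteristic zero. By the Schwartz–Zippel bound, $\varphi_C$ therefore vanishes on a proportion at most $r_C/(n+1)$ of the grid $\{1,\dots,n+1\}^{kd}$. Since $\sum_Cr_C\le n$, there is a grid point $(t_{al})$ at which no $\varphi_C$ vanishes. The convex combinations

$$P_a=\frac{\sum_lt_{al}Q_l}{\sum_lt_{al}}\qquad(1\le a\le k)$$

belong to $\mathcal A$, and their residue matrices have the required property. ∎

*Proof of Theorem 8.2.* Put $k=s-1$. By Lemma 8.3 there is $C$ such that any $k$ members of $M_C$ have a common non-zero kernel vector. Theorem 7.1 gives a subspace $U\subseteq\Bbbk_C^{r_C}$ of dimension $u$, with $1\le u\le n$, such that

$$w:=\dim M_CU\le f_k(u).$$

Since $\delta_C(\emptyset)=0$, we have $w\ge1$. Hence $\rho_k(n)>0$, so $n\ge s$.

Choose an invertible matrix over $\Bbbk_C$ which maps $M_CU$ onto a coordinate subspace, indexed by a set $I\subseteq I_C$ with $|I|=w$. Lift it to a matrix over $O_C$. The determinant of the lift is a unit, so its inverse also has entries in $O_C$. Extending it by the identity on the other rows, we obtain a matrix $G$ with $GB=B$.

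In the system $G\mathcal A|G\mathcal B$, the classes of all tests of rows in $I_C\setminus I$ vanish on $U$. By Corollary 5.4, $\delta^G(I)\ge u$. Therefore

$$h\ge\frac uw\ge\frac u{f_k(u)}\ge\frac1{\rho_k(n)}.$$

We turn to sharpness. The upper bound is attained by the single inclusion $\pounds x_1+\dots+\pounds x_s\subseteq\pounds$.

For the lower bound, take $u$ and $M_1,\dots,M_d$ as in Proposition 7.5, with $k=s-1$. Append $n-u$ zero columns to each $M_l$, and put

$$\mathcal A=\pounds M_1+\dots+\pounds M_d,\qquad\mathcal B=\pounds^m,\qquad m=f_k(u).$$

By Proposition 7.5(3),

$$\xi=\pounds^u\times\mathbb R^{n-u}=\xi_{M_1}\cap\dots\cap\xi_{M_{k+1}}.$$

So the index is at most $k+1$. The classes of the first $u$ unit row vectors form a basis of $E_\pounds$, and in this basis $M_\pounds$ is the space $M$ of Proposition 7.5 over $\pounds/\oslash$. By Proposition 7.5(1) and Lemma 8.3, the index is exactly $k+1=s$.

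Let $G\pounds^m=\pounds^m$. Then $G$ and $G^{-1}$ have limited entries, so the residue matrix $\bar G$ is invertible. Given $I$, let $U$ be the common kernel of the rows with index outside $I$ of all matrices in $\bar GM$. By Corollary 5.4, $\delta^G(I)=\dim U$. Since $\bar GMU$ lies in the coordinate subspace indexed by $I$, Proposition 7.5(2) gives

$$|I|\ge\dim MU\ge\rho_k(n)\,\delta^G(I).$$

Thus $h\le1/\rho_k(n)$, and equality holds by the first part of the proof. ∎

For a consistent flexible system of finite index, the condition $h\le1$ is equivalent to feasibility. For correlated systems it gives only a logarithmic bound on the index, which we can now state exactly.

**Corollary 8.4.** *If a consistent correlated system with $n$ unknowns has finite index $s\ge2$ and demand ratio $h\le1$, then $n\ge\binom{2s-1}{s}$. For every standard $s\ge2$ there is such a system with $m=n=\binom{2s-1}{s}$.*

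*Proof.* Let $k=s-1$ and $1\le u\le\binom{2k+1}{k}$. The members of $\mathcal F_k(u)$ and $\mathcal G_k(u)$ are subsets of $\{1,\dots,2k+1\}$. The bipartite inclusion graph between the $k$-subsets and the $(k+1)$-subsets of this set is regular and connected, and all neighbours of $\mathcal G_k(u)$ belong to $\mathcal F_k(u)$. Counting edges gives $f_k(u)\le u$, with equality if and only if $u=\binom{2k+1}{k}$.

Hence $\rho_k(n)<1$ for $n<\binom{2k+1}{k}$, and $\rho_k(n)=1$ for $n=\binom{2k+1}{k}$. Both assertions now follow from Theorem 8.2 and the construction in its proof. ∎

**Example 8.5.** The least numbers of unknowns for which $h\le1$ is compatible with index $2,3,4,5$ are $3,10,35,126$. The first case is realized by the skew-symmetric errors

$$\mathcal A=\left\{\begin{pmatrix}0&a&b\\-a&0&c\\-b&-c&0\end{pmatrix}\ \middle|\ a,b,c\in\varepsilon\pounds\right\},\qquad\mathcal B=(\varepsilon\pounds)^3 .$$

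Here $\xi=\pounds^3$, $h=1$ and $s=2$. One representative cannot suffice, because all representatives are singular. If the six off-diagonal errors vary independently in $\varepsilon\pounds$, the solution is still $\pounds^3$, but the system becomes feasible: one may take all six entries equal to $\varepsilon$.
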